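# Solving cone complementarity problems of nonsmooth dynamics to small backward error in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that one time step of the convex frictional contact model of Anitescu and Tasora can be computed, up to a relative backward error $\varepsilon$ at each contact, in $n^{1+o(1)}\varepsilon^{-2}$ real-number operations. Here $n$ counts the velocity coordinates and the contacts. We assume that there are no joints and no initial overlaps, and that the mass ratio and the inverse tolerances are polynomial in $n$. Nothing is assumed about the contact graph, the friction coefficients, the conditioning, or the pointedness of the friction cone. The computed step balances linear momentum exactly, and no contact penetrates faster than an absolute tolerance $\delta$. The bound uses a published data structure for dynamic cuts. An elementary variant, with a weaker error measure, takes nearly linear time and depends only polylogarithmically on the mass ratio.

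**Keywords** Iterative methods · cone complementarity problems · backward error · mass ratios · contacts · multibody

## 1 Introduction

A time step for rigid bodies with contact and friction can be written as a convex cone complementarity problem (CCP). In granular flows the number of contacts is so large that the cost of a solver should be close to linear in it.

This goal motivated the projected Gauss-Seidel method of Anitescu and Tasora [1]. One sweep of that method takes linear time, but the convergence theory does not bound the number of sweeps. The authors note that large mass ratios may slow the iteration. They also leave open whether the largest penetration stays small as the system grows.

Later solvers use accelerated gradients [10], interior points [8], or operator splitting [3]. Their cost depends on the conditioning of the problem or includes the solution of large linear systems. There is reason to expect this at high accuracy: Kyng and Zhang [9] showed that the linear systems of two-dimensional trusses are as hard as general sparse linear systems.

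We ask instead for a small componentwise backward error, in the spirit of Oettli and Prager [11]. Each contact law may be violated by a fraction $\varepsilon$ of the impulse and of the local speed *at that contact*, plus an absolute speed tolerance $\delta$. Light bodies are therefore held to the same standard as heavy ones.

For systems without joints or initial overlaps, and with polynomially bounded mass ratio and inverse tolerances, we reach this accuracy in $n^{1+o(1)}\varepsilon^{-2}$ operations (Theorem 7). Linear momentum is balanced exactly, and the penetration speed is at most $\delta$ at every contact. To our knowledge, this is the first almost-linear bound for this problem that covers all contact geometries and involves no condition number. When the contacts can be opened simultaneously, we also bound the error in the velocities (Corollary 1).

Several ingredients have precedents. Nearly linear time with relative error is known for packing and covering programs [14], whose data are nonnegative. Regularizers that make a Hessian nearly diagonal were used by Sherman [12] and by Jambulapati, Jin, Sidford and Tian [7], with errors measured against a fixed box. Tightening constraints in proportion to the variables goes back to Soyster [13]. Descent by many small steps of nearly optimal ratio is due to Chen et al. [5], and we use the dual form and data structure of van den Brand et al. [2]. Those two works treat scalar flows. The multicommodity methods [4,6] couple flows through norms or capacities.

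A contact couples translations and rotations with arbitrary signs, and neither its impulse nor its speed has a scale known in advance. The new ingredient is a convex contact potential that adapts to both scales. It changes the contact law by a relative amount $\varepsilon$, and it behaves like a separable function up to a factor $\varepsilon^{-2}$ and logarithms.

## 2 Contact Model and Error Measure

### 2.1 Cone complementarity formulation

Let $w\in\mathbb R^m$ be the velocity that the system would reach without contacts. For contact $i=1,\dots,n_{\mathcal A}$, let $D^i$ be the $m\times3$ matrix of normal and tangential directions, $\Phi^i$ the gap, and $\mu^i\ge0$ the friction coefficient. With time step $h$, problem (16) of [1] is

$$
\begin{gathered}
M(v-w)=\sum_iD^i\gamma^i,\qquad u^i=D^{i,T}v+(\Phi^i/h,0,0),\\
\gamma^i_n\ge0,\qquad \mu^i\gamma^i_n\ge\|\gamma^i_T\|,\qquad u^i_n\ge\mu^i\|u^i_T\|,\qquad \langle\gamma^i,u^i\rangle=0 .
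\end{gathered}\tag{1}
$$

These are the optimality conditions for minimizing $E(v)=\frac12\|v-w\|_M^2$ under the constraints on the $u^i$.

**Model assumption.** The matrix $M$ is diagonal with entries $M_j>0$, all constraints are contacts, and all gaps $\Phi^i$ are nonnegative.

The first condition holds when translations are expressed in the world frame and angular velocities in principal axes.

We represent the cones by symmetric $2\times2$ matrices. To a contact velocity $u$ we associate a matrix $U$, and to a matrix $\Gamma$ an impulse $\gamma$:

$$
U=\begin{pmatrix}u_n+\mu u_u&\mu u_v\\ \mu u_v&u_n-\mu u_u\end{pmatrix},\qquad
\gamma=\big(\operatorname{tr}\Gamma,\ \mu(\Gamma_{11}-\Gamma_{22}),\ 2\mu\Gamma_{12}\big).
$$

Then $\langle\Gamma,U\rangle=\langle\gamma,u\rang$, and the eigenvalues of $U$ are $u_n\pm\mu\|u_T\|$. The matrices $\Gamma\succeq0$ give exactly the friction cone. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm.

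### 2.2 Links

Set $v_0=0$. A *link* $e$ has a head and a tail in $\{0,\dots,m\}$, and it measures $y_e=v_{\mathrm{head}(e)}-v_{\mathrm{tail}(e)}$. We write $y=Gv$. Each contact has its own set $\mathcal E_i$ of at most twelve links, with

$$
U_i(v)=B_i+\sum_{e\in\mathcal E_i}y_eA_e,\qquad B_i=(\Phi^i/h)I\succeq0 .
$$

There are two natural choices.

- **Relative links.** Three links measure the difference between the center-of-mass velocities of the two bodies. Six links with tail $0$ measure their angular velocities.
- **Absolute links.** Twelve links with tail $0$ measure the velocity coordinates of the two bodies.

Put $a_e=\|A_e\|$, and define the *local speed* at contact $i$ by
$$|v|_i=\sum_{e\in\mathcal E_i}a_e|y_e|.$$

We rescale masses, velocities and constraints so that $\min_jM_j=1$, $|w_j|\le1$ and $a_e\le1$. For tolerances $\varepsilon,\delta\in(0,1)$, let
$$
n=m+n_{\mathcal A},\qquad R=\max\{n,\ \max_jM_j,\ 1/\varepsilon,\ 1/\delta,\ R_0\},
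$$
where $R_0$ is a sufficiently large absolute constant. Arithmetic operations, comparisons, square roots, logarithms and exponentials have unit cost.

### 2.3 Approximate solutions

An *$(\varepsilon,\delta)$-solution* consists of a velocity $v$, link impulses $f_e$, and matrices $\Gamma_i,W_i$ that satisfy the following conditions for every $i$ and every $e\in\mathcal E_i$.

- **S1** $\Gamma_i\succeq0$, $W_i\succeq0$ and $\langle\Gamma_i,W_i\rangle=0$.
- **S2** $M(v-w)=G^Tf$.
- **S3** $|f_e-\langle A_e,\Gamma_i\rangle|\le\varepsilon a_e\operatorname{tr}\Gamma_i$.
- **S4** $\|W_i-U_i(v)\|\le\varepsilon|v|_i+\delta$.
- **S5** $U_i(v)\succeq-\delta I$.
- **S6** $E(v)\le E(v')+\delta$ for every $v'$ with $U_l(v')\succeq\varepsilon|v'|_lI$ at all contacts $l$.

For $\varepsilon=\delta=0$ this is (1). In general it is an exact solution of a nearby problem. Indeed, by [S3] we can add a multiple of $I$ of norm at most $\varepsilon a_e$ to $A_e$ so that $f_e=\langle A_e,\Gamma_i\rangle$. By [S4], changing $B_i$ by at most $2\varepsilon|v|_i+\delta$ in norm then gives $U_i(v)=W_i$.

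With relative links, each translational impulse acts on its two bodies with opposite signs. Linear momentum is then balanced exactly, while torques are accurate to within [S3]. The local speed is also unchanged by a common translation of the two bodies. With absolute links, both of these properties are lost.

## 3 Convergence Theory of the Method

### 3.1 The potential

We form a graph with nodes $0,\dots,m$ and one further node for each link. A vector $z$ of node potentials gives each arc $k$ a value $x_k=x_k(z)$. There is a *mass arc* for each coordinate $j$, with value $v_j=z_j-z_0$. There are two *contact arcs* for each link $e$, with values
$$
x_{e+}=z_e-z_{\mathrm{tail}(e)},\qquad x_{e-}=z_e-z_{\mathrm{head}(e)} .
$$
Thus $y_e=x_{e+}-x_{e-}$. Put $A_{e\pm}=\pm A_e$ and $a_{e\pm}=a_e$.

The arcs of contact $i$ form a *block* $\mathcal K_i$ of at most 24 arcs. Each mass arc is a block by itself. The number of arcs is $K\le24n$.

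Fix the constants
$$
\eta=\frac\varepsilon6,\quad p=\lceil7\log_2R\rceil,\quad \tau=R^{-11},\quad X=R^{15},\quad \alpha=\frac1{1+2\ln X},\quad \kappa=\frac{1000p}{\alpha\eta^2}.
$$
For $x>0$ and a parameter $0<\beta\le R$, let
$$
\varphi(x)=x+\alpha x\ln(Xx),\qquad \psi_\beta(x)=\tau(x+1/x)+\beta\ln(X/x).
$$
For each contact, set
$$
s_i=R^{-2}+\sum_{k\in\mathcal K_i}a_k\varphi(x_k),\qquad
Z_i=B_i+\frac\delta2I+\sum_{k\in\mathcal K_i}x_kA_k,\qquad Y_i=\eta s_iZ_i^{-1}.
$$
The potential is
$$
\Psi_\beta(x)=E(v)+\sum_i\Big(s_i\operatorname{tr}Y_i^p+\sum_{k\in\mathcal K_i}\psi_\beta(x_k)\Big).\tag{2}
$$
Its domain $\Omega$ is defined by $Z_i\succ0$ for all $i$ and $1/X<x_k<X$ on all contact arcs.

The large power $p$ lets a contact produce every relevant impulse while an eigenvalue of $Z_i$ moves between $2\eta s_i$ and $\eta s_i/2$. The logarithm in $\varphi$ supplies curvature at every speed, in proportion to that impulse.

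A point $x=x(z)\in\Omega$ is *admissible* if $\Psi_\beta(x)\le R^3$. The following properties are immediate.

- **P1** On $[1/X,X]$ we have $x\le\varphi(x)\le2x$, $1\le\varphi'\le2$ and $\varphi''=\alpha/x$.
- **P2** On $\Omega$ every term of (2) is nonnegative, and $0\le\Psi_{2\beta}-\Psi_\beta\le2K\beta\ln X$.
- **P3** At an admissible point, $R^{-14}\le x_k\le R^{14}$ on contact arcs, $\operatorname{tr}Y_i^p\le R^5$, and $\|Y_i\|\le2$.

The function $s\operatorname{tr}(\eta sZ^{-1})^p$ is jointly convex, being the perspective of $\eta^p\operatorname{tr}Z^{-p}$. At contact $i$, its derivatives in $s$ and $Z$ are $\sigma_i$ and $-\widehat\Gamma_i$, where
$$
\sigma_i=(p+1)\operatorname{tr}Y_i^p,\qquad \widehat\Gamma_i=\frac p\eta Y_i^{p+1}.
$$
Write $g_k=\partial\Psi_\beta/\partial x_k$. For $k\in\mathcal K_i$, this derivative and an associated curvature $H_k$ are
$$
g_k=a_k\sigma_i\varphi'(x_k)-\langle A_k,\widehat\Gamma_i\rangle+\psi_\beta'(x_k),\qquad
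H_k=\frac{\alpha a_k\sigma_i}{x_k}+\frac\beta{x_k^2}+\frac{2\tau}{x_k^3}.\tag{3}
$$
On the mass arc $j$, set $H_k=M_j$.

The *radius* of an arc is $\rho_k=\sqrt{\beta/H_k}$. On contact arcs, $\rho_k\le x_k$. By [P3], $H_k\le R^{32}$ at admissible points.

We call $x=x(z)\in\Omega$ *centered* if, for all node vectors $\Delta$,
$$
\Big|\sum_kg_k\,x_k(\Delta)\Big|\le\frac\beta{16}\sum_k\frac{|x_k(\Delta)|}{\rho_k}.\tag{4}
$$

**Theorem 1** *If $x$ is centered, then $\Psi_\beta(x)\le\Psi_\beta(x')+K\beta/16$ for every $x'=x(z')\in\Omega$.*

*Proof* Freeze $\sigma_i$ and $\widehat\Gamma_i$ at $x$. For $k\in\mathcal K_i$, let
$$
\chi_k(\xi)=a_k\sigma_i\varphi(\xi)-\langle A_k,\widehat\Gamma_i\rangle\xi+\psi_\beta(\xi).\tag{5}
$$
On a mass arc, let $\chi_k(\xi)=\frac12M_j(\xi-w_j)^2$. Joint convexity in $(s_i,Z_i)$ gives
$$
\Psi_\beta(x')-\Psi_\beta(x)\ge\sum_k\big(\chi_k(x'_k)-\chi_k(x_k)\big).
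$$

Each $\chi_k$ is convex, with $\chi_k'(x_k)=g_k$. Within distance $\rho_k$ of $x_k$ we have $\chi_k''\ge H_k/8$. Hence the first-order Taylor remainder at distance $\rho_k$ is at least $\beta/16$. By convexity, it grows at least in proportion to the distance beyond that. With $d_k=x_k'-x_k$, it follows in all cases that
$$
\chi_k(x_k')-\chi_k(x_k)\ge g_kd_k+\frac\beta{16}\Big(\frac{|d_k|}{\rho_k}-1\Big).
$$
Sum over $k$ and apply (4) with $\Delta=z'-z$. □

The next result shows that the same radii control the coupling inside a block.

**Theorem 2** *Let $\bar x$ be admissible, and mark quantities evaluated at $\bar x$ with a bar. Suppose that $|x_k-\bar x_k|\le t\bar\rho_k$ on one block, with $t\le1/\kappa$. Then that block satisfies the inequalities defining $\Omega$, and on it*
$$
|g_k-\bar g_k|\le\kappa t\beta/\bar\rho_k,\qquad \bar\rho_k/2\le\rho_k\le2\bar\rho_k .
$$

*Proof* The claim is clear for a mass arc. Consider a contact block and drop the index $i$. Since $\bar\rho_k\le\bar x_k$, property [P3] gives $1/X<x_k<X$. Let
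$$
\theta=\frac2{\bar s}\sum_la_l|x_l-\bar x_l|\le\frac{2t}{\bar s}\sum_la_l\bar\rho_l\le2t .\tag{6}
$$
By [P1], $|s-\bar s|\le\theta\bar s$ and $\|Z-\bar Z\|\le\theta\bar s/2$. By [P3], $\|\bar Z^{-1}\|\le2/(\eta\bar s)$. Therefore $Z\succ0$, and a Neumann series gives
$$
\|Y-\bar Y\|\le\Big(\frac{1+\theta}{1-\theta/\eta}-1\Big)\|\bar Y\|\le r\|\bar Y\|,\qquad r=\frac{2\theta}\eta .
$$

Since $(p+1)r\le1$, expanding the power gives, for $\ell\le p+1$,
$$
\|Y^\ell-\bar Y^\ell\|_1\le2\big((1+r)^\ell-1\big)\|\bar Y\|^\ell\le4\ell r\|\bar Y\|^\ell .
$$
Using $\|\bar Y\|\le2$ and $(p+1)\|\bar Y\|^p\le\bar\sigma$, we obtain
$$
|\sigma-\bar\sigma|\le4pr\bar\sigma,\qquad \|\widehat\Gamma(x)-\widehat\Gamma(\bar x)\|_1\le8pr\bar\sigma/\eta.\tag{7}
$$

Let $\chi_k$ be the function (5) frozen at $\bar x$. By (3), (7) and [P1],
$$
|g_k-\bar g_k|\le|\chi_k'(x_k)-\chi_k'(\bar x_k)|+20a_kp\theta\bar\sigma/\eta^2 .\tag{8}
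$$
The first term is at most $(1-t)^{-3}\bar H_kt\bar\rho_k\le2t\beta/\bar\rho_k$.

For the second term, (3) gives, on every arc $l$ of the block,
$$
(a_l\bar\rho_l)^2\le\frac{\beta a_l\bar x_l}{\alpha\bar\sigma}\le\frac{\beta\bar s}{\alpha\bar\sigma}.
$$
Together with (6), this yields $a_k\bar\rho_k\theta\bar\sigma\le48t\beta/\alpha$. Both the impulse scale $\bar\sigma$ and the speed scale $\bar s$ have cancelled. Thus (8) is at most
$$
\Big(2+\frac{960p}{\alpha\eta^2}\Big)\frac{t\beta}{\bar\rho_k}\le\frac{\kappa t\beta}{\bar\rho_k}.
$$

Finally, $x_k$ and $\sigma$ each change by less than two percent. The bound on $\rho_k$ follows from (3). □

### 3.2 The iteration

Each step shifts the potentials of a set of nodes. The set is supplied by a *cut oracle of quality $Q\ge1$*. The oracle stores the potentials, arc capacities $c_k>0$, and node loads $q$ with sum zero. It supports three kinds of operation.

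- **O1** Read a potential, transfer load between the ends of an arc, or delete an arc and reinsert it with a new capacity.
- **O2** For an implicitly stored node set $S$, report its load $q(S)\le0$ and a number $C>0$. The total capacity of the arcs with exactly one end in $S$ is at most $C$, and
$$
|q^T\Delta|\le Q\,\frac{|q(S)|}C\sum_kc_k|x_k(\Delta)|\quad\text{for all }\Delta .
$$
- **O3** Add $1/C$ to the potentials in $S$. Return a list containing every arc $k$ whose value has changed by at least $1/c_k$ since it was last inserted or listed.

Let $t=1/(160Q\kappa)$. To *refresh* a block, we store its current values $\bar x_k$ and compute $\bar g_k$ and $\bar\rho_k$. We then reinsert its arcs with capacities $c_k=1/(t\bar\rho_k)$, and update the loads so that
$$q^T\Delta=\sum_k\bar g_kx_k(\Delta)\quad\text{for all }\Delta.$$
A refresh takes $O(1)$ arithmetic operations and $O(1)$ calls of [O1].

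**Algorithm 1**

1. Set $\beta=R$, $z_j=0$ for $j=0,\dots,m$, and $z_e=R^{-2}$ for all links.
2. Begin a stage by refreshing all blocks.
3. While [O2] reports $|q(S)|/C\ge4\kappa t^2\beta$, call [O3] and refresh every block that contains a listed arc.
4. If $\beta\le R^{-54}$, stop. Otherwise halve $\beta$ and return to step 2.

**Theorem 3** *Algorithm 1 stops at an admissible, centered point after $O(\log R)$ stages and $O(Q^2n\varepsilon^{-2}\log^4R)$ calls of [O3].*

*Proof* Initially $s_i\le49R^{-2}$ and $Z_i\succeq\frac\delta2I$, so $\|Y_i\|\le1$. Hence $\Psi_\beta=O(nR\log R)\le R^3$, and the starting point is admissible.

Suppose that all points so far are admissible. Before a shift, every arc satisfies $|x_k-\bar x_k|\le t\bar\rho_k$. The increments $d_k$ of the shift satisfy $\sum_kc_k|d_k|\le1$. So $|x_k-\bar x_k|\le2t\bar\rho_k$ along the whole segment.

We apply Theorem 2 to each block at its stored values. The segment lies in $\Omega$, and on it $|g_k-\bar g_k|\le2\kappa t^2\beta c_k$. The change in $\Psi_\beta$ is therefore at most
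$$
q(S)/C+2\kappa t^2\beta\le-2\kappa t^2\beta=-\frac\beta{12800\,Q^2\kappa}.\tag{9}
$$
Halving $\beta$ does not increase the potential. By induction, all points are admissible.

When a stage ends, [O2] and Theorem 2 give
$$
\Big|\sum_kg_kx_k(\Delta)\Big|\le(4Q+1)\kappa t^2\beta\sum_kc_k|x_k(\Delta)|\le10Q\kappa t\beta\sum_k\frac{|x_k(\Delta)|}{\rho_k}.
$$
This is (4), so the point is centered.

In the first stage, the potential falls by at most its initial value $O(n\beta\log R)$. A later stage starts at a point $x$ that is centered for $2\beta$. For any point $x'$ of that stage, Theorem 1 and [P2] give
$$
\Psi_\beta(x)-\Psi_\beta(x')\le K\beta/8+2K\beta\ln X=O(n\beta\log R).
$$
By (9), each stage has $O(Q^2\kappa n\log R)$ shifts. There are $O(\log R)$ stages, and $\kappa=O(\varepsilon^{-2}\log^2R)$. □

**Theorem 4** *From an admissible, centered point with $\beta\le R^{-54}$, an $(\varepsilon,\delta)$-solution can be computed in $O(n)$ operations.*

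*Proof* Let $\hat v$ be the velocity at this point, and set $\hat f_e=-g_{e+}$. We have $\beta/\rho_k=\sqrt{\beta H_k}\le\tau$. Applying (4) to the indicator vectors of single nodes gives
$$
|g_{e+}+g_{e-}|\le\tau,\qquad |M_j(\hat v_j-w_j)-(G^T\hat f)_j|\le2\tau\deg(j),\tag{10}
$$
where $\deg(j)$ counts the arcs at node $j$.

Since $\psi_\beta'\le\tau$, formula (3) gives $g_{e\pm}\le2a_e\sigma_i\mp\langle A_e,\widehat\Gamma_i\rangle+\tau$. With (10), it follows that
$$
|\hat f_e-\langle A_e,\widehat\Gamma_i\rangle|\le2a_e\sigma_i+2\tau.\tag{11}
$$

*Conditions [S1]–[S3] and [S5].* Call an eigenvector of $Y_i$ *active* if its eigenvalue is at least $1/2$. Let $\Gamma_i$ equal $\widehat\Gamma_i$ on the active eigenvectors and vanish on the others. Let $W_i$ vanish on the active eigenvectors and equal $Z_i$ on the others. Then [S1] holds.

Since $2^{-p}\le R^{-7}$, separating active and inactive eigenvalues gives
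$$
\|\widehat\Gamma_i-\Gamma_i\|_1\le R^{-5},\qquad \sigma_i\le3\eta\operatorname{tr}\Gamma_i+R^{-5}.
$$
By (11), $\hat f_e$ lies within $O(R^{-5})$ of the interval allowed by [S3]. Let $f_e$ be the nearest point of that interval, and define $v$ by [S2]. Then (10) gives
$$
\sum_jM_j|v_j-\hat v_j|=O(R^{-4}).\tag{12}
$$
Since $U_i(\hat v)\succ-\frac\delta2I$ and $\delta\ge1/R$, condition [S5] follows.

*Condition [S4].* If no eigenvector is active, then $W_i=Z_i$, and (12) suffices.

Otherwise $\sigma_i\ge(p+1)2^{-p}\ge2R^{-7}$. For $e\in\mathcal E_i$, let $\xi_e=\min(x_{e+},x_{e-})$. By (3) and (10),
$$
\tau\ge g_{e+}+g_{e-}\ge2a_e\sigma_i+2\tau-2(\tau+\beta\xi_e)/\xi_e^2 .
$$
Since $\beta\xi_e\le\tau$, we obtain $(a_e\xi_e)^2\le a_e\xi_e^2\le2\tau/\sigma_i\le R^{-4}$.

Now $x_{e+}+x_{e-}=|(G\hat v)_e|+2\xi_e$, so [P1] gives $s_i\le2|\hat v|_i+49R^{-2}$. On active eigenvectors, the eigenvalues of $Z_i$ are at most $2\eta s_i$. Hence
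$$
\|W_i-U_i(\hat v)\|\le2\eta s_i+\delta/2\le\varepsilon|\hat v|_i+\delta/2+17R^{-2}.
$$
Together with (12), this proves [S4].

*Condition [S6].* The zero velocity satisfies the constraints in [S6]. We may therefore assume $E(v')\le E(0)\le R^2/2$, so that $|v'_j|\le R+1$.

Extend $v'$ to node potentials by
$$z'_e=\max(v'_{\mathrm{head}(e)},v'_{\mathrm{tail}(e)})+R^{-2}.$$
At $x'=x(z')$ we have $s_i\le2|v'|_i+49R^{-2}$ and $Z_i\succeq(\varepsilon|v'|_i+\delta/2)I$. Thus $x'\in\Omega$ and $\|Y_i\|\le1/2$, which gives $\Psi_\beta(x')\le E(v')+O(R^{-5})$.

By Theorem 1 and [P2], $E(\hat v)\le E(v')+O(R^{-5})$. Admissibility gives $|\hat v_j-w_j|\le2R^{3/2}$, so (12) yields $E(v)\le E(\hat v)+O(R^{-2})$. This proves [S6]. □

The theorem does not require (1) to have exact impulses. When it does, the velocity error can be bounded by means of a field that opens the contacts.

**Corollary 1** *Let $(v^*,\gamma^*)$ solve (1), and let $d\in\mathbb R^m$ satisfy*
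$$
U_i(d)-B_i\succeq(|v^*|_i+\varepsilon|d|_i)I\quad\text{for all }i.
$$
*Then every $(\varepsilon,\delta)$-solution satisfies*
$$
\|v-v^*\|_M^2\le2\varepsilon\|d\|_M\|v^*-w\|_M+\varepsilon^2\|d\|_M^2+2\delta\Big(1+\sum_i\gamma_n^{*i}\Big).
$$

*Proof* The velocity $v^*+\varepsilon d$ satisfies the constraints in [S6], so $E(v)\le E(v^*+\varepsilon d)+\delta$. Let $\Gamma_i^*\succeq0$ represent $\gamma^{*i}$. By (1) and [S5],
$$
E(v)-E(v^*)=\tfrac12\|v-v^*\|_M^2+\sum_i\langle\Gamma_i^*,U_i(v)\rangle\ge\tfrac12\|v-v^*\|_M^2-\delta\sum_i\gamma_n^{*i}.
$$
Expand $E(v^*+\varepsilon d)$ and combine the two inequalities. □

## 4 Implementation

It remains to supply the oracle. For general links we use the min-ratio cut data structure of [2, Section 3]. We restate it in our notation, with a constant detection threshold. Its operation ToggleCut is our [O3].

**Theorem 5** (van den Brand, Chen, Kyng, Liu, Meierhans, Probst Gutenberg and Sachdeva) *For graphs with $K$ arcs and capacity ratio $K^{O(1)}$, there is a deterministic cut oracle of quality $Q=K^{o(1)}$. It is initialized in time $K^{1+o(1)}$, and each operation takes amortized time $K^{o(1)}$. Any $T$ calls of [O3] list at most $TK^{o(1)}$ arcs in total.*

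For absolute links, heaps are enough.

**Theorem 6** *If every link has tail $0$, then Algorithm 1 can use an oracle of quality $Q=3$ with amortized time $O(\log n)$ per operation. Any $T$ calls of [O3] list at most $2T$ arcs in total.*

*Proof* A link node $e$ with head $j$ has one arc to $j$ and one to $0$. Call the arc of larger capacity *heavy*, breaking ties arbitrarily, and call its other end the *parent* of $e$. The remaining arcs of the links with head $j$, together with the mass arc of $j$, are the *light arcs of $j$*.

The candidate sets are the singletons $\{e\}$ and the sets $S_j$ consisting of $j$ and its children. The arcs that cross $S_j$ are exactly the light arcs of $j$. We report the candidate with the largest ratio of absolute load to crossing capacity, or its complement if the load is positive.

After subtracting a constant, any $\Delta$ has $\Delta_0=0$ and can be written as
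$$
\Delta=\sum_j\Delta_j1_{S_j}+\sum_e(\Delta_e-\Delta_{\mathrm{parent}(e)})1_{\{e\}}.
$$
Weight the absolute value of each coefficient by the crossing capacity of its set. The sum is at most $3\sum_kc_k|x_k(\Delta)|$, for two reasons. First, $|\Delta_j|\le|x_{e+}(\Delta)|+|x_{e-}(\Delta)|$ for every link with head $j$. Second, the crossing capacity of $\{e\}$ is at most twice the capacity of its heavy arc. This proves [O2].

Keep the candidates in a heap, and store each $z_e$ relative to its parent. A refresh changes $O(1)$ candidates. After a shift of $\{e\}$, list both of its arcs.

For each $j$, record the total distance traveled by $v_j$. Keep the light arcs of $j$ in a heap, and list an arc $k$ once this distance has grown by $1/c_k$ since its insertion. A shift of $S_j$ adds exactly one to the total capacity-weighted travel of these arcs. Each listing consumes at least one unit of that total. The bounds follow. □

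We can now state the main result.

**Theorem 7** *Under the model assumption and the normalization of Section 2, an $(\varepsilon,\delta)$-solution can be computed deterministically*

1. *in $n^{1+o(1)}\varepsilon^{-2}$ operations for relative links, provided that $R\le n^{O(1)}$;*
2. *in $O(n\varepsilon^{-2}\log^5R)$ operations for absolute links, for every $R$.*

*Proof* Run Algorithm 1 and apply Theorem 4. Each stage starts with $O(n)$ refreshes, and each listed arc causes at most one more. Part 2 now follows from Theorems 3 and 6.

For part 1, we always have $\beta\ge R^{-55}$ and $\sqrt\beta R^{-16}\le\rho_k\le R^{14}$. The capacity ratio is therefore $n^{O(1)}$, and Theorem 5 applies. We may rebuild the structure, refreshing all blocks, after every $K$ operations. This changes neither its amortized cost nor the proof of Theorem 3.

Since $Q$ and $\log R$ are $n^{o(1)}$, the numbers of shifts, listed arcs and operations are all $n^{1+o(1)}\varepsilon^{-2}$. □

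## 5 Examples

Two examples show what the error measure implies. Both use relative links.

### 5.1 A column with uneven masses

A vertical column of $k$ touching frictionless spheres, with arbitrary masses, hits the floor at unit speed. The exact solution is $v^*=0$. Already for two spheres, a Gauss-Seidel sweep with exact contact updates multiplies the upper speed by $M_2/(M_1+M_2)$, where $M_2$ is the upper mass. For $M_2\gg M_1$, halving that speed takes order $M_2/M_1$ sweeps.

Consider any $(\varepsilon,\delta)$-solution with $\varepsilon\le1/2$ and $k\delta<1$. Each contact has just one link with $A_e\ne0$, and for that link $A_e=I$.

By [S5], all vertical velocities exceed $-1$. By [S2] and [S3], every contact then has $\Gamma_i\ne0$. So $W_i$ is singular, and [S4] gives $|y_e|\le2\delta$. Every speed is at most $2k\delta$, whatever the masses. A fixed $\varepsilon$ thus does not let the solver ignore long force chains.

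### 5.2 A granular cloud

Consider free spheres with arbitrary radii and masses, with $\mu^i\le1$ and $\varepsilon\le1/6$. A dilation opens all contacts, so (1) has a solution.

Let $\ell_i$ be the distance between the two centers at contact $i$. Let $\Theta=\max_i|v^*|_i/\ell_i$, computed before the constraints are rescaled. This is a bound on the local rates of deformation and spin. Let $L$ be the radius of gyration of the centers, $m_{\rm tot}$ the total mass, and $V=\|v^*-w\|_M/\sqrt{m_{\rm tot}}$.

Take for $d$ the dilation at rate $2\Theta$ about the center of mass. Then $U_i(d)-B_i=2\Theta\ell_iI$ and $|d|_i\le6\Theta\ell_i$. Corollary 1 gives
$$
\frac{\|v-v^*\|_M^2}{m_{\rm tot}}\le4\varepsilon\Theta LV+4\varepsilon^2\Theta^2L^2,
$$
up to the term proportional to $\delta$.

For flows with $\Theta L=O(V)$, a small enough $\delta$ therefore gives a relative velocity error $O(\sqrt\varepsilon)$. The constant depends neither on the number of spheres nor on their masses.

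## 6 Conclusions

The linear-time goal of [1] can be met up to a factor $n^{o(1)}$ when accuracy is measured by a fixed backward error at each contact. This holds for every contact geometry without joints or initial overlaps, provided that the mass ratio and the inverse tolerances are polynomially bounded. The proofs use no special property of the matrices $A_e$. They also apply to sparse linear inequalities with arbitrary signs that the origin satisfies.

The result has three limits.

- It concerns the convex model (1), not the exact Coulomb law.
- A small backward error need not give accurate velocities in a jammed system. An arbitrarily small tilt of two parallel walls can wedge a body that would otherwise slide between them.
- It is a complexity bound in real arithmetic. The constants are large, and the method has not been implemented.
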